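# The Almost Everywhere Convergence of Multidimensional Kernel Density Estimation with Sample Covariance Windows and Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel density estimate in dimension $d\ge2$ whose window is shaped by the sample covariance matrix, with a nonincreasing radial kernel having a first moment and a regularly varying bandwidth. We ask when the estimate and its Bootstrap distribution converge at almost every point. Finite variance is sufficient, and no weaker moment condition is, even for bounded densities. Under a moment condition that makes the windows shrink, we give a necessary and sufficient series test for convergence throughout a class of densities with a given $L^q$ modulus of continuity. The test covers $1\le q\le2$ in every dimension $d\ge 2$, and every finite $q\ge1$ in the plane.

**Keywords:** Bootstrap, multidimensional probability density, kernel estimation, sample covariance, Nikodym set.

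## 1. Introduction

Efron's Bootstrap [1] approximates the distribution of a statistic by resampling the data. Li and Qiu [2] applied it to the following estimate, which goes back to Fukunaga [3]. Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$, $d\ge2$. For $n>d$ put
$$S_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)(X_i-\bar X_n)^T,\qquad H_n=h_n^2S_n,\qquad N_n=n\det(H_n)^{1/2},$$
$$f_n(x)=\frac1{N_n}\sum_{i=1}^nK\big[(x-X_i)^TH_n^{-1}(x-X_i)\big].$$
The Bootstrap estimate $f_n^*$ keeps $H_n$ and replaces the $X_i$ by independent draws $X_i^*$ from the empirical distribution.

Reference [2] treats smooth densities, assumes no moments, and handles $S_n$ as a constant. Its Lemma 3 gives the limit of the Bootstrap variance at a continuity point of $f$. For a scalar window, continuity is not needed: Devroye and Penrod [4] showed that conditions on the size of a data-dependent bandwidth give consistency almost everywhere for every density. Devroye and Krzyżak [5] treated certain estimates with axis-parallel windows under a logarithmic integrability condition. Hall and Kang [6] studied the Bootstrap with empirical bandwidths for smooth univariate densities.

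We ask whether convergence almost everywhere survives when the data also choose the orientation of the window. We know of no earlier treatment of this question with infinite variance.

It is classical that averages over arbitrarily oriented thin sets need not converge, because of Nikodym sets [7, 8]. Here, however, the windows are generated by a sample from the function being averaged. We show that the tails of $f$ can steer the window through a prescribed list of shapes. We also show that, under a moment condition, only $O(\log n)$ essentially different windows occur up to time $n$. Together with estimates for directional maximal functions (see [9–11]), these two facts give the exact conditions below.

## 2 Main results

We use the following conditions.

a) $K:[0,\infty)\to[0,\infty)$ is nonincreasing, $\int_{\mathbb R^d}K(|u|^2)\,du=1$ and $\int_{\mathbb R^d}|u|K(|u|^2)\,du<\infty$;

b) $h_n>0$ is regularly varying with index $-a$, where $0<a<1/d$;

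c) $E|X|^p<\infty$ for some $p>2/(1+2a)$.

Condition b) includes the bandwidth of [2] and the usual choice $n^{-1/(d+4)}$. Condition c) allows infinite variance and ensures that $H_n\to0$.

Let $R=\int K(|u|^2)^2du$, and let $B_n(x)$ be the conditional law of $\sqrt{N_n}\,(f_n^*(x)-f_n(x))$ given the sample. We say that $f$ has **property (C)** if, with probability one,
$$f_n(x)\to f(x)\quad\text{and}\quad B_n(x)\Rightarrow N(0,Rf(x))\qquad\text{for almost every }x .$$
By Fubini's theorem, the two exceptional null sets may be taken in either order.

**Theorem 1** Suppose that a) and b) hold.

(i) Every density with $E|X|^2<\infty$ has property (C).

(ii) Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(t)=o(t^2)$ as $t\to\infty$. There is a bounded density with $E\psi(|X|)<\infty$ such that, for every $x\in\mathbb R^d$, almost surely
$$\liminf_{n\to\infty}f_n(x)=0$$
and a subsequence of $B_n(x)$ converges to the point mass at $0$.

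Part (i) is routine and is included for comparison.

Let $\omega$ be a modulus of continuity, that is, a continuous, nondecreasing, subadditive function on $[0,\infty)$ vanishing only at $0$. Let $\mathcal F(q,\omega)$ be the class of densities $f\in L^q$ with
$$\sup_{y\ne0}\|f(\cdot+y)-f\|_q/\omega(|y|)<\infty .$$

**Theorem 2** Suppose that a) and b) hold. Let $1\le q\le2$ if $d\ge3$, and $1\le q<\infty$ if $d=2$. Consider the series
$$\sum_{j=1}^\infty\frac{\omega(2^{-j})^q}{j^{\tau}},\qquad \tau=\min\Big\{1,\frac{q-1}{d-1}\Big\}.\tag{1}$$

(i) If (1) converges, every $f\in\mathcal F(q,\omega)$ satisfying c) has property (C).

(ii) If (1) diverges, there is $f\in\mathcal F(q,\omega)$ with $E|X|^p<\infty$ for all $0<p<2$ such that, for every $x\in\mathbb R^d$, almost surely
$$\limsup_{n\to\infty}f_n(x)=\infty$$
and the sequence $B_n(x)$ is not tight.

For $q=1$, the test is Dini's condition $\int_0^1\omega(t)\,dt/t<\infty$ in every dimension. If $\tau<1$ and $\omega(t)=(\log1/t)^{-s}$ near $0$, it reads $s>(d-q)/(q(d-1))$. If $d=2\le q$ and $\omega(t)=(\log\log1/t)^{-s}$ near $0$, it reads $s>1/q$. We do not settle the case $d\ge3$, $q>2$.

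## 3 Several Lemmas

Conditions a) and b) are assumed throughout, and $q$ is as in Theorem 2. The letters $c,C$ denote positive constants, and $\preceq$ is the usual order on symmetric matrices. For positive definite $H$ put $K_H(y)=\det(H)^{-1/2}K(y^TH^{-1}y)$. Since $K$ is nonincreasing,
$$H\preceq G\preceq\lambda H\quad\Longrightarrow\quad K_H\le\lambda^{d/2}K_G.\tag{2}$$
For the same reason, $K(|u|^2)$ is a mixture of uniform densities on centred balls.

The kernel $\tilde K=K^2/R$ also satisfies a). We denote its estimate by $\tilde f_n$. Finally, put $W(m)=m^{1-\tau}$ if $\tau<1$, and $W(m)=\log(2m)$ if $\tau=1$.

**Lemma 1** For every density $f$, almost surely $S_n\succeq cI$ for large $n$, $N_n/\log n\to\infty$, and
$$\sup_x\frac{|f_n(x)-K_{H_n}*f(x)|}{1+K_{H_n}*f(x)}\to0 .$$

*Proof.* The scatter matrix $\Gamma_n=nS_n$ satisfies $u^T\Gamma_nu=\min_t\sum_i(u\cdot X_i-t)^2$. It therefore dominates the scatter matrix of any subsample. The law of large numbers for the observations in a fixed ball of positive probability gives $S_n\succeq cI$. Then b) gives $N_n/\log n\to\infty$.

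Ellipsoids form a Vapnik–Chervonenkis class. Let $P_n$ be the empirical measure. By the relative deviation inequalities [12, Theorem 5.1] and the Borel–Cantelli lemma, almost surely for large $n$ and all ellipsoids $F$,
$$|P_n(F)-P(F)|\le C\sqrt{P(F)\log n/n}+C\log n/n .$$
Apply this to the level sets of $y\mapsto K[(x-y)^TH_n^{-1}(x-y)]$ and integrate over levels in $(0,K(0))$. The Cauchy–Schwarz inequality gives
$$|f_n-K_{H_n}*f|\le C\sqrt{(K_{H_n}*f)\log n/N_n}+C\log n/N_n.\qquad\square$$

**Lemma 2** The variance of $B_n(x)$ is
$$s_n^2(x)=R\tilde f_n(x)-\det(H_n)^{1/2}f_n(x)^2\le K(0)f_n(x).\tag{3}$$
Almost surely the following holds for every $x$ and along every subsequence. If $s_n(x)\to s<\infty$, then $B_n(x)\Rightarrow N(0,s^2)$. If $s_n(x)\to\infty$, then $B_n(x)$ is not tight.

*Proof.* Put $Y_i=K[(x-X_i^*)^TH_n^{-1}(x-X_i^*)]\in[0,K(0)]$. Then $B_n(x)$ is the law of $N_n^{-1/2}\sum(Y_i-E^*Y_i)$, which gives (3). When $s_n>0$, the Berry–Esseen theorem bounds its Kolmogorov distance from $N(0,s_n^2)$ by $C/(s_n\sqrt{N_n})$. When $s=0$, use Chebyshev's inequality. $\square$

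**Lemma 3** If $E|X|^p<\infty$ with $0<p\le2$, then $\|S_n\|=O(n^{2/p-1})$ almost surely. Under c), for almost every sample sequence there are constants $C,\varepsilon>0$, positive definite matrices $G_j$ and integers $j(n)\to\infty$ such that
$$H_n\preceq G_{j(n)}\preceq CH_n,\qquad \|G_j\|^{1/2}\le C2^{-\varepsilon j}.$$

*Proof.* The first claim follows from
$$\|\Gamma_n\|^{p/2}\le\Big(\sum|X_i|^2\Big)^{p/2}\le\sum|X_i|^p=O(n).$$
In c) we may assume $p\le2$. Since $1/p-1/2<a$, we obtain $\|H_n\|=O(n^{-\eta})$ for some $\eta>0$. Define
$$j(n)=\lfloor\log_2n\rfloor+\lfloor\log_2(\det\Gamma_n/\det\Gamma_{d+1})\rfloor .$$
Both terms are nondecreasing, and $j(n)=O(\log n)$.

Let $n_j$ be the first $n$ with $j(n)=j$. If $j(n)=j$, then $n_j\le n\le2n_j$ and $\det\Gamma_n\le2\det\Gamma_{n_j}$. As $\Gamma_n\succeq\Gamma_{n_j}$, this forces $\Gamma_n\preceq2\Gamma_{n_j}$. By b), $C^{-1}H_{n_j}\preceq H_n\preceq CH_{n_j}$.

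Take $G_j=CH_{n_j}$, and $G_j=4^{-j}I$ for values $j$ that are not attained. The bound on $\|G_j\|$ follows from $j\le C\log n_j$. $\square$

**Lemma 4** For all positive definite $G_1,\dots,G_m$, all $g\in L^q$ and all $\lambda>0$,
$$\big|\{\max_jK_{G_j}*|g|>\lambda\}\big|\le C_{d,q}\,W(m)\,\lambda^{-q}\|g\|_q^q .$$

*Proof.* We may assume that $g\ge0$ is a nonzero Schwartz function. The operator has norm at most $m$ on $L^1$, which settles $q=1$. Put
$$M_vg(x)=\sup_{r>0}\frac1{2r}\int_{-r}^r|g(x-tv)|\,dt,\qquad M_Vg=\max_{v\in V}M_vg .$$
With $\theta$ uniform on the unit sphere, polar coordinates give $K_G*g\le d\,E\,M_{G^{1/2}\theta}\,g$. By Minkowski's inequality, our operator inherits any bound in $L^q$, or in the normable space $L^{2,\infty}$, that holds for $M_V$ uniformly over sets of $m$ directions.

For $d=2$, Katz [9] proved that $|\{M_Vg>\lambda\}|\le C\log(2m)\lambda^{-2}\|g\|_2^2$. This settles $q=2$. Applying the result to $g1_{\{g>\lambda/2\}}$ settles $q>2$. It remains to prove
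$$\|M_V\|_{q\to q}\le Cm^{2/q-1}\quad(d=2,\ 1<q<2),\qquad \|M_V\|_{2\to2}\le Cm^{\frac{d-2}{2(d-1)}}\quad(d\ge3).\tag{4}$$
For $d\ge3$, interpolating our operator between $L^1$ and $L^2$ then gives the norm $Cm^{(d-q)/(q(d-1))}=CW(m)^{1/q}$.

For segments of one length, the second bound in (4) appears in [10] with an extra factor $m^\varepsilon$. The test (1) allows no such loss, so we include a proof. The use of frequency wedges comes from [13, 14]. Dividing the directions into cells that are crossed by few hyperplanes is the strategy of [10].

*Step 1: nested polytopes.* After a rotation, and after rescaling each vector, we may assume $V\subset\Pi=\{1\}\times\mathbb R^{d-1}$. Let
$$T_vg(x)=\int g(x-tv)\frac{dt}{\pi(1+t^2)} .$$
Its Fourier multiplier is $e^{-|v\cdot\xi|}$. For a convex polytope $\Delta\subset\Pi$ with vertices $u_1,\dots,u_s$, where $s\le C_d$, put
$$\mathcal M_\Delta g=\sup_{t_1,\dots,t_s\ge0}|T_{t_1u_1}\cdots T_{t_su_s}g| .$$
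This operator is dominated by $M_{u_1}\cdots M_{u_s}$, so it is bounded on $L^q$, $q>1$, uniformly in $\Delta$. Also $M_vg\le\pi\mathcal M_{\{v\}}g$, since $g\ge0$.

Let $Z_\Delta$ be the set of $\xi$ for which $u\cdot\xi$ takes both positive and negative values on $\Delta$. Define $g_\Delta$ by $\hat g_\Delta=1_{Z_\Delta}\hat g$.

Suppose that $\Delta'\subset\Delta$ has vertices $u_i'$. Any $w=\sum t_i'u_i'$ with $t_i'\ge0$ can be written as $\sum t_iu_i$ with $t_i\ge0$. For $\xi\notin Z_\Delta$,
$$\sum t_i'|u_i'\cdot\xi|=|w\cdot\xi|=\sum t_i|u_i\cdot\xi| .$$
So the two corresponding products of operators agree on $g-g_\Delta$, and
$$\mathcal M_{\Delta'}g\le\mathcal M_\Delta g+\mathcal M_\Delta g_\Delta+\mathcal M_{\Delta'}g_\Delta .$$
Consider a finite rooted tree of such polytopes in which each $\Delta$ lies in its parent $\Delta^+$, and whose last level consists of the points of $V$. Summing along branches gives
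$$\|M_Vg\|_q\le C\|g\|_q+C\sum_{l\ge1}\Big(\sum_{\Delta\text{ of level }l}\|g_{\Delta^+}\|_q^q\Big)^{1/q}.\tag{5}$$

*Step 2: $d=2$.* We may assume that $m$ is a power of $2$. At level $l$, take the $2^l$ disjoint segments spanned by consecutive groups of $m2^{-l}$ points of $V$. If $\Delta$ has lower endpoint $u$ and upper endpoint $u'$, then almost everywhere
$$1_{Z_\Delta}(\xi)=\operatorname{sgn}(\xi_2)\,\chi_\Delta(\xi),\qquad \chi_\Delta(\xi)=\tfrac12\big[\operatorname{sgn}(u'\cdot\xi)-\operatorname{sgn}(u\cdot\xi)\big].$$
The multipliers $\chi_\Delta$ of level $l$ define one operator with values in functions on $\mathbb R^2\times\{1,\dots,2^l\}$. Its $L^2$ norm is at most $1$, because the sets $Z_\Delta$ are disjoint. Its weak $(1,1)$ norm is at most $C2^l$, by the corresponding bound for the Hilbert transform.

The Marcinkiewicz theorem and the $L^q$ boundedness of the multiplier $\operatorname{sgn}\xi_2$ now give
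$$\Big(\sum_{\Delta\text{ of level }l}\|g_\Delta\|_q^q\Big)^{1/q}\le C2^{l(2/q-1)}\|g\|_q .$$
Inserting this in (5) proves the first bound in (4).

*Step 3: $d\ge3$.* Put $D=d-1$. Chazelle's hierarchical cutting theorem [15] (see also [16]) provides constants $\rho>1$ and $C$, depending on $D$, with the following property. Given $\nu\ge\rho^{l_0}$ hyperplanes in general position in $\mathbb R^D$, there are successively finer subdivisions $\Xi_0=\{\mathbb R^D\},\Xi_1,\dots,\Xi_{l_0}$ into possibly unbounded simplices. The subdivision $\Xi_l$ has at most $C\rho^{lD}$ cells, and the interior of each meets at most $\nu\rho^{-l}$ of the hyperplanes.

Let $l_0$ be least with $\rho^{l_0D}\ge m$, and let $\mu$ be the probability measure with density proportional to $|\hat g|^2$. The sets $Z_\Delta$, for polytopes with at most $C_d$ vertices, form a Vapnik–Chervonenkis class. Hence we can choose a large sample $\xi_1,\dots,\xi_\nu$ from $\mu$, in general position, whose empirical measure is within $\rho^{-l_0}$ of $\mu$ on all these sets.

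Apply the cutting theorem to the hyperplanes $\{u\in\Pi:u\cdot\xi_i=0\}$. Intersect the closed cells with a cube containing $V$, and discard those with empty interior. Each resulting polytope of level $l$ has $\mu(Z_\Delta)\le2\rho^{-l}$, that is,
$$\|g_\Delta\|_2^2\le2\rho^{-l}\|g\|_2^2 .$$
Attach the points of $V$ as level $l_0+1$. Since $D\ge2$, (5) gives
$$\|M_Vg\|_2\le C\sum_{l=0}^{l_0}\rho^{l(D-1)/2}\|g\|_2\le Cm^{(D-1)/(2D)}\|g\|_2.\qquad\square$$

We next construct tails that prescribe the windows. Call $A_1,\dots,A_\ell$ a *$\delta$-chain* if $\delta^2I\preceq A_i\preceq I$ and $A_{i+1}\succeq A_i/3$. Fix an integer $L\ge3$ with $L^{2a}>6$. By b), there is $j_0\geq1$ such that
$$6\le(h_{L^j}/h_{L^{j+1}})^2\le L^2\quad\text{and}\quad h_{L^j}\ge L^{-j}\qquad(j\ge j_0).$$

Suppose that for each $k\ge k_*$ we have a $\delta_k$-chain $A_{k,1},\dots,A_{k,\ell_k}$ and an integer $J_k\ge j_0$, with $J_{k+1}\ge J_k+\ell_k$. Define
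$$\sigma_{k_*}=1/\delta_{k_*},\qquad\sigma_{k+1}=2\sigma_kL^{\ell_k}/\delta_{k+1},\qquad r_k=\sigma_kh_{L^{J_k}} .$$
The numbers $\sigma_k$ do not depend on the integers $J_k$. For $j=J_k+i$ with $1\le i\le\ell_k$, put $\Sigma_j=r_k^2A_{k,i}/h_{L^j}^2$. Then
$$I\preceq\sigma_k^2\delta_k^2I\preceq\Sigma_j\preceq\sigma_k^2L^{2\ell_k}I.\tag{6}$$
Each $\Sigma_j$ dominates twice its predecessor, both within a chain and between chains.

Let $\gamma_j$ be the density of $N(0,L^j\Sigma_j)$, and let $\gamma=\sum_jL^{-j}\gamma_j$, summed over these indices. Thus $\int\gamma\le1/2$. We write $\gamma_0$ for the standard normal density.

**Lemma 5** There is $b\in(0,1)$, depending only on $d$, with the following property. Let $f=\gamma1_{U^c}+f_0$ be a probability density, where $|U|<\infty$, $f_0\ge0$ and $\int|y|^2f_0<\infty$. For all large $k$, all $i\le\ell_k$ and $n=L^{J_k+i}$,
$$P\big(b^2r_k^2A_{k,i}\preceq H_n\preceq b^{-2}r_k^2A_{k,i}\big)\ge b .\tag{7}$$
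Consequently, in any fixed sequence of these events with $k\to\infty$, infinitely many occur with probability at least $b$.

*Proof.* Let $j=J_k+i$. Label each observation by the mixture component that produced it, with label $0$ for $f_0$. Since $\int_U\gamma_j\le|U|\sup\gamma_j\to0$, label $j$ has probability $(1-o(1))/n$.

The expected number of labels exceeding $j$ is at most $1/(L-1)\le1/2$. Given that there are none, the number of labels equal to $j$ is binomial with mean at least $1/2$. So the event $\Omega$ that there are no larger labels and at least $d+1$ labels $j$ has probability at least some $c_1(d)>0$.

Given $\Omega$, the first $d+1$ observations with label $j$ are within $o(1)$ in total variation of a sample from $N(0,n\Sigma_j)$. Their scatter matrix therefore dominates $c_2(d)n\Sigma_j$ with probability at least $1/2$. Hence
$$P(\Omega,\ S_n\succeq c_2\Sigma_j)\ge c_1/2 .$$

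Let $T=n^{-1}\sum X_s^T\Sigma_j^{-1}X_s$, summed over observations with label at most $j$. Then
$$ET\le\sum_{j'\le j}\operatorname{tr}(\Sigma_j^{-1}\Sigma_{j'})+\|\Sigma_j^{-1}\|\int|y|^2f_0\le2d+o(1),$$
so $P(T>12d/c_1)\le c_1/4$ for large $j$. On $\Omega$ we have $S_n\preceq T\Sigma_j$. Thus $c_2\Sigma_j\preceq S_n\preceq(12d/c_1)\Sigma_j$ with probability at least $c_1/4$, which proves (7). The last claim is the reverse Fatou lemma. $\square$

For a unit vector $v$ and $0<\delta<1$, put
$$A(v,\delta)=\delta^2I+(1-\delta^2)vv^T,\qquad\mathcal E(v,\delta)=\{y:y^TA(v,\delta)^{-1}y\le1\}.$$

**Lemma 6** For each $\varepsilon>0$ there are an open $\mathbb Z^d$-periodic set $O$ with $|O\cap[0,1]^d|<\varepsilon$, a number $\delta>0$ and a $\delta$-chain $(A_i)$ such that
$$\min_iK_{A_i}*1_{O^c}(x)<\varepsilon\qquad\text{for every }x.$$

*Proof.* There is a null set $F\subset\mathbb R^2$ such that each point outside $F$ lies on a line all of whose other points belong to $F$ [7, 8]. Cover $F\times\mathbb R^{d-2}$ by an open set of measure less than $\varepsilon$, and let $O$ be the union of its integer translates.

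If $x\in O$, then $K_{t^2I}*1_{O^c}(x)\to0$ as $t\to0$. If $x\notin O$, some line $x+\mathbb Rv$ lies in $O$ apart from $x$. As $t\to0$, $K_{A(v,t)}$ converges weakly to an atomless law on $\mathbb Rv$. Since $O^c$ is closed, $K_{A(v,t)}*1_{O^c}(x)\to0$.

Each function $K_A*1_{O^c}$ is continuous and periodic. By compactness, finitely many matrices $A\preceq I$ serve for all $x$. To obtain a chain, list them and insert sufficiently many of $A/3,A/9,\dots$ after each $A$. $\square$

**Lemma 7** For all small $\delta>0$ there is a Lipschitz function $\phi_\delta\ge0$, supported in a fixed ball, with
$$\|\phi_\delta\|_q^q+\delta^q\|\nabla\phi_\delta\|_q^q\le C/W(\delta^{1-d}),$$
such that for every $|x|\le1$ some unit vector $v$ satisfies
$$\int_{x+20\mathcal E(v,\delta)}\phi_\delta\ge c\,\delta^{d-1}.$$

*Proof.* If $\tau<1$, take the standard example $\phi_\delta(z)=\delta^{-1}(1-|z|/\delta)_+$, with $v$ parallel to $x$. Here $1/W(\delta^{1-d})=\delta^{d-q}$.

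If $\tau=1$, then $d=2$, and we use a Besicovitch set of the form in [11]. Let $k=\lfloor\log_2(1/\delta)\rfloor$. For $e\in\{0,1\}^k$ put
$$y_e(t)=\sum_{i=1}^ke_i\eta_i(t),\qquad\eta_i(t)=2^{-i}(i/k-t).$$
These lines have slopes in $[-1,0]$. Let $F$ be the union of their graphs over $[0,1]$, and let $\phi=(1-\operatorname{dist}(\cdot,F)/\delta)_+$.

For $(i_0-1)/k<t\le i_0/k$, the terms with $i>i_0$ have a sum in $[0,3\cdot2^{-i_0}/k]$. So the vertical section of $\{\phi>0\}$ at $t$ has length at most $3/k+2^{i_0+2}\delta$. Integration gives $|\{\phi>0\}|\le C/k$, and the norm bounds follow.

Now let $x=(t,y)\in[-4,-2]\times[0,2]$. We have $0<\eta_i(t)\le2\eta_{i+1}(t)$ and $y\le2\eta_1(t)$. Choosing the digits $e_i$ greedily gives $0\le y-y_e(t)\le\eta_k(t)\le10\delta$.

Let $v$ be the direction of this line. Then $x+20\mathcal E(v,\delta)$ contains the $\delta/2$-neighbourhood of its graph over $[0,1]$. That neighbourhood has area at least $\delta$, and $\phi\ge1/2$ on it. Translating $(-3,1)$ to the origin gives $\phi_\delta$. $\square$

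## 4 Proofs of Theorems

**Proof of Theorem 1.** (i) Almost surely $S_n$ has a positive definite limit. By (2),
$$|K_{H_n}*f(x)-f(x)|\le C\int K_{Ch_n^2I}(y)\,|f(x-y)-f(x)|\,dy .$$
The kernel is a mixture of uniform densities on balls, so the right side tends to $0$ at every Lebesgue point. Lemma 1 gives $f_n\to f$ almost everywhere, and likewise $\tilde f_n\to f$. Lemma 2 gives (C).

(ii) For $k\ge1$, take the set $O_k$ and the chain from Lemma 6 with $\varepsilon=2^{-k}$. Let $Z$ be standard normal. For fixed $k$, dominated convergence gives
$$L^{-j}E\psi\big(L^{j/2}\sigma_kL^{\ell_k}|Z|\big)\to0\qquad(j\to\infty).$$
By (6), we can choose the $J_k$ successively so large that $r_k/b\le1/k$ and the $k$th chain contributes at most $2^{-k}$ to $\int\psi(|y|)\gamma(y)\,dy$. Put
$$U=\bigcup_k\big(\{|y|<k\}\cap(r_k/b)O_k\big),\qquad f=(\gamma+c'\gamma_0)1_{U^c}.$$
Since $|U|\le C\sum k^d2^{-k}<\infty$, we can choose $c'>0$ so that $\int f=1$. This density is bounded, and $E\psi(|X|)<\infty$.

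Fix $x$. For $k>|x|+1$, Lemma 6 provides an index $i(k)$ such that $G_k=b^{-2}r_k^2A_{k,i(k)}$ satisfies
$$K_{G_k}*f(x)\le\|f\|_\infty\Big(2^{-k}+\int_{|y|>1}K_{G_k}\Big)\to0 .$$
On the corresponding event in (7), $K_{H_n}\le b^{-2d}K_{G_k}$ by (2). Lemmas 5 and 1 show that $\liminf f_n(x)=0$ with probability at least $b$.

This event is invariant under finite permutations of the sample, so the Hewitt–Savage law gives it probability one. The statement about $B_n(x)$ follows from Lemma 2. $\square$

**Proof of Theorem 2.** If $\tau<1$, put $m_k=2^k$ and $\beta=2^{1-\tau}$. If $\tau=1$, put $m_k=2^{2^k}$ and $\beta=2$. In both cases $\beta>1$ and $m_{k+1}\ge2m_k$. Both $W(m_k)$ and $\sum_{m_k<j\le m_{k+1}}j^{-\tau}$ are comparable to $\beta^k$. Thus, for any fixed integer $k_0$, the series (1) converges if and only if
$$\sum_k\beta^k\,\omega(2^{-m_{k+k_0}})^q<\infty.\tag{8}$$

(i) Fix a sample sequence for which the conclusions of Lemmas 1–3 hold, with Lemma 1 applied to both $K$ and $\tilde K$. Put
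$$D_jg(x)=\int K_{G_j}(y)\,|g(x-y)-g(x)|\,dy .$$
By (2), $|K_{H_n}*f-f|\le CD_{j(n)}f$. We show that $D_jf\to0$ almost everywhere.

Choose $k_1$ with $2^{-k_1}\le\varepsilon/2$, and put $t_k=2^{-m_{k-k_1}}$. Let $g_k$ be the convolution of $f$ with a fixed smooth mollifier rescaled to radius $t_k$. Then
$$\|f-g_k\|_q\le C\omega(t_k),\qquad\|\nabla g_k\|_q\le C/t_k .$$
For $m_k<j\le m_{k+1}$,
$$D_jf\le D_jg_k+|f-g_k|+K_{G_j}*|f-g_k| .\tag{9}$$
By a) and Lemma 3,
$$\|D_jg_k\|_q\le C2^{-\varepsilon j}/t_k\le C2^{-\varepsilon j/2}.$$
So the first term in (9) tends to $0$ almost everywhere.

By Lemma 4, the set where the sum of the other two terms exceeds $\lambda$ for some $j\in(m_k,m_{k+1}]$ has measure at most
$$C\lambda^{-q}W(m_{k+1})\,\omega(t_k)^q .$$
These measures are summable by (8). The Borel–Cantelli lemma gives $D_jf\to0$ almost everywhere.

Lemma 1 now gives $f_n\to f$ almost everywhere. The same argument applies to $\tilde f_n$. Since $\det H_n\to0$, Lemma 2 gives (C).

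(ii) *Choice of parameters.* Fix $k_0$ with $2^{k_0}\ge2\log_2L$, and now put
$$t_k=2^{-m_{k+k_0}},\qquad\alpha_k=\omega(t_k)-\omega(t_{k+1}).$$
We have
$$\beta^{k/q}\omega(t_k)=\sum_{i\ge0}\beta^{-i/q}\,\beta^{(k+i)/q}\alpha_{k+i}.$$
Since the series in (8) diverges, Minkowski's inequality in $\ell^q$ shows that $\sum\beta^k\alpha_k^q=\infty$. Choose $\Lambda_k\to\infty$, with $1\le\Lambda_k\le k$, so slowly that the numbers
$$w_k=\Lambda_k^{-q-1}\min\{1,\beta^k\alpha_k^q\}$$
still have infinite sum. Define $\delta_k$ by $\delta_k^{1-d}=m_k/\Lambda_k$. We use only indices $k\ge k_*$, where $k_*$ is sufficiently large.

*The tails.* If $|v-v'|\le\delta$, then $(v\cdot y)^2\le2(v'\cdot y)^2+2\delta^2|y|^2$, and hence
$$A(v,\delta)\preceq3A(v',\delta).\tag{10}$$
Take a maximal $\delta_k/2$-separated subset of the unit sphere, and join points at distance at most $\delta_k$. This graph is connected. A walk around a spanning tree gives a $\delta_k$-dense sequence $v_{k,1},\dots,v_{k,\ell_k}$ with $\ell_k\le Cm_k/\Lambda_k$. By (10), the matrices $A_{k,i}=A(v_{k,i},\delta_k)$ form a $\delta_k$-chain.

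Construct $\gamma$ with $J_k=m_k$, which is allowed because $\ell_k\le m_k$. Uniformly in $k_*$,
$$\log(\sigma_kL^{\ell_k})\le C\sum_{i\le k}m_i/\Lambda_i=o(m_k).$$
By (6), $\|\Sigma_j\|=L^{o(j)}$. Therefore
$$\int|y|^p\gamma\le C\sum_jL^{-j}\big(L^j\|\Sigma_j\|\big)^{p/2}<\infty\qquad(0<p<2).\tag{11}$$
Moreover, $r_k=L^{-am_k+o(m_k)}$, and so
$$r_k^d\le k^{-2},\qquad r_k\delta_k\ge h_{L^{m_k}}\ge L^{-m_k}\ge\sqrt{t_k}.\tag{12}$$

*The density.* For each $k$ with $w_k\ge k^{-2}$, take a cube $Q_k$ of volume $w_k$. These volumes have infinite sum. We place the cubes so that $Q_k\subset\{|y|\le Ck\}$ and every point belongs to infinitely many of them.

To do so, shrink each side to a power of $2$, and split the cubes into consecutive finite groups of total volume at least $1$. Placed in decreasing order of size, each group covers a unit cube. Use the groups to cover every unit lattice cube infinitely often, with the $i$th group within distance $Ci$ of the origin. Then restore the original sizes.

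Fix $\kappa>0$ with $K(1200\kappa^2/b^2)>0$. Let $\mathcal N_k$ be a maximal $\kappa r_k$-separated subset of $Q_k$, and put
$$u_k(y)=\Lambda_k\sum_{z\in\mathcal N_k}\phi_{\delta_k}\Big(\frac{y-z}{\kappa r_k}\Big).$$
Put $u_k=0$ for the remaining $k$. The summands have boundedly overlapping supports, and $\#\mathcal N_k\le Cw_k/r_k^d$ by (12). Since $W(\delta_k^{1-d})\ge c\beta^k/\Lambda_k$, Lemma 7 and (12) give
$$\|u_k\|_q\le C\min\{\beta^{-k/q},\alpha_k\},\qquad\|\nabla u_k\|_q\le C\alpha_k/\sqrt{t_k}.\tag{13}$$
The support of $u_k$ has bounded measure and lies in $\{|y|\le Ck\}$. Thus $\sum\int|y|^2u_k<\infty$, and $\sum\int u_k\le1/2$ when $k_*$ is large. Define
$$f=\gamma+\sum_ku_k+c'\gamma_0,$$
with $c'\ge0$ chosen so that $\int f=1$. By (11), $f$ has all moments of order below $2$. Lemma 5 applies with $U=\emptyset$.

*The modulus of continuity.* Let $t=|y|>0$. All the normal components have covariance at least $I$. Together they contribute at most $C\min(t,1)\le C\omega(t)$ to $\|f(\cdot+y)-f\|_q$. By (13), the functions $u_k$ contribute at most
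$$C\sum_{t_k\le t}\alpha_k+C\sum_{t_k>t}\alpha_k\,t/\sqrt{t_k}.$$
The first sum telescopes to at most $\omega(t)$. In the second, subadditivity gives $\alpha_k\le\omega(t_k)\le2(t_k/t)\omega(t)$, so that sum is at most $2\omega(t)\sum\sqrt{t_k}$. Hence $f\in\mathcal F(q,\omega)$.

*Divergence of the estimate.* Fix $x$. For each of the infinitely many $k$ with $x\in Q_k$, Lemma 7 gives a unit vector $v$ with
$$\int_{x+20\kappa r_k\mathcal E(v,\delta_k)}f\ge c\,\Lambda_kr_k^d\delta_k^{d-1}.$$
Choose $i(k)$ with $|v-v_{k,i(k)}|\le\delta_k$. On the corresponding event in (7), relations (2) and (10) and the choice of $\kappa$ give
$$\tilde K_{H_n}\ge c\,r_k^{-d}\delta_k^{1-d}\quad\text{on }20\kappa r_k\mathcal E(v,\delta_k).$$
On that event, therefore, $\tilde K_{H_n}*f(x)\ge c\Lambda_k$. Lemmas 5 and 1 and the Hewitt–Savage law give $\limsup\tilde f_n(x)=\infty$ almost surely. Since $R\tilde f_n\le K(0)f_n$, also $\limsup f_n(x)=\infty$.

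*Divergence of the Bootstrap.* Choose $r>0$ with $P(|X-x|\le r)<1/4$. Take $Y_1$ as in Lemma 2, and split $E^*Y_1$ according to whether $|X_1^*-x|\le r$. By the Cauchy–Schwarz inequality, almost surely for large $n$,
$$(E^*Y_1)^2\le\tfrac12E^*Y_1^2+2K(r^2/\|H_n\|)^2 .$$
Condition a) implies $K(t)\le Ct^{-d/2}$. Using $S_n\succeq cI$, we obtain
$$s_n^2(x)\ge\tfrac12R\tilde f_n(x)-Ch_n^d\|S_n\|^d .$$
The last term tends to $0$, because Lemma 3 gives $\|S_n\|=n^{o(1)}$. Hence $\limsup s_n(x)=\infty$, and by Lemma 2 the sequence $B_n(x)$ is not tight. $\square$

**Remark** The density in Theorem 2(ii) satisfies c). So does the one in Theorem 1(ii), if $\psi$ is replaced by $\max\{\psi(t),t^2/\log(e+t)\}$. Under c), $\|H_n\|$ and $1/N_n$ tend to zero at polynomial rates, and $K_{H_n}*f\to f$ in $L^1$. Lemma 1 and Scheffé's theorem then give $\int|f_n-f|\to0$ almost surely. In these examples the estimate is therefore strongly consistent in $L^1$, although it is inconsistent at every point where $f$ is positive and finite.
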